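\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Joff}{J_{\mathrm{off}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The Price of One-Dimensional Synchronization Parameter Interaction in Linear-Quadratic Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what agents coupled through one-dimensional synchronization parameters lose by broadcasting $d$ real numbers per step, on average, instead of their full states. The agents are linear, unconstrained and possibly time-varying, the disturbances are white and Gaussian, and the cost is quadratic over a finite horizon. Let $J_\star$ be the optimal cost under full exchange, $\Joff$ the cost of the same design with its links cut, and $L=\ln(\Joff/J_\star)$. For every $d>1$, a precomputed aperiodic schedule has cost at most $6\Joff^{1/d}J_\star^{1-1/d}$, whatever the state dimensions, horizon, number of agents and delays. No self-triggered scheme whose messages are affine in the newest disturbance can guarantee a better exponent. For these schemes the rate $d=1$ is critical: for large $L$, the factor by which it is guaranteed to reduce $\Joff$ lies between constant multiples of $L/\ln L$ and $L$. The extremal networks have time-varying weights. For time-invariant data we prove a weaker converse, in which one number per step still loses an unbounded factor.
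\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ehicle} formations and other multi-agent systems (MASs) have to coordinate over networks of limited capacity. Distributed model predictive control (DMPC) \cite{christofides} suits such systems because an agent can announce its intentions, which lets slower neighbors act in advance. The announcements, however, can be large and frequent.

Triggered schemes reduce their frequency. In \cite{mi}, the triggering instants and the inputs of linear agents are designed together. In \cite{wei}, a self-triggered min-max scheme handles asynchronous agents with delays. Synchronization parameters are meant to reduce their size. Following the separation of geometric and dynamic tasks in \cite{skjetne}, the agents of \cite{qin} are coupled only through one scalar each. Chen \cite{chen} combines this coupling with self-triggering, and each agent broadcasts the predicted sequence of its scalar in place of its state.

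A predicted scalar sequence is still a vector, and it is revised whenever a disturbance arrives. Two questions therefore remain: 1) whether scalar coupling limits the amount of data that has to be sent, independently of the state dimension and the horizon; 2) whether one number per step is enough. To our knowledge, neither has been addressed.

The closest control results count messages by rank. In \cite{aspeel1}, the number of scalars needed to implement a linear controller is shown to equal the rank of its block triangular matrix, and this rank is reduced by convex heuristics. In \cite{aspeel2}, an approximate causal factorization is computed greedily, and the resulting loss of $L_2$ gain is bounded. Low-rank static gains are designed in \cite{cho}, and bits rather than real numbers are counted in \cite{kostina}. These works do not give a dimension-free cost for a prescribed number of scalars. In online low-rank approximation \cite{bhaskara,braverman}, nearly optimal error is obtained by inflating the rank by logarithmic factors. Our questions concern inflation by a constant factor or not at all, and a converse must hold against a designer who knows the whole model in advance.

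This paper answers both questions for the unconstrained linear-quadratic Gaussian version of the model in \cite{chen}, with time-varying data and a finite horizon. Suppose that full exchange lowers the cost to a fraction $\epsilon$ of its value with the links cut, and put $L=\ln(1/\epsilon)$. There are three contributions. (1) A triggering rule with an average of $d>1$ numbers per step reaches the fraction $6\epsilon^{1-1/d}$ on every network. Thus two numbers give a square root. (2) The exponent $1-1/d$ is optimal among self-triggered schemes with messages affine in the newest disturbance. (3) For these schemes, $d=1$ and $L\ge5$, the worst-case fraction lies between $1/(261L)$ and $(3+\ln L)/L$. One number per step therefore guarantees only a logarithmic benefit, while any larger rate guarantees a polynomial one.

\emph{Notations:} $\mathbb N_{[a,b]}$ is the set of integers from $a$ to $b$, and $\|x\|_Q^2=x^TQx$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros. Projections are orthogonal.

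\section{Preliminaries and Problem Statements}
\subsection{Problem Formulation}
For $i\in\mathbb N_{[1,M]}$ and $k\in\mathbb N_{[0,N-1]}$, the tracking error $e_i$ and the synchronization parameter $s_i\in\mathbb R$ obey
\begin{align}
e_i(k+1)&=G_i(k)e_i(k)+B_i(k)u_i(k)\nonumber\\
&\quad+D_i(k+1)w_i(k+1),\label{eq:e}\\
s_i(k+1)&=s_i(k)+TY_iu_i(k),\label{eq:s}
\end{align}
where $e_i(0)=D_i(0)w_i(0)$, $s_i(0)=0$ and $w_i(N)=0$. Here $T$ is the sampling period and $Y_i$ is a row vector. This is the model of \cite{chen} linearized along a reference, with $s_i$ measured from a common nominal progress. All dimensions are arbitrary.

\begin{assumption}\label{ass}
The components of all $w_i(k)$, $k<N$, are independent standard Gaussian variables. Agent $i$ knows $w_i(k)$ at instant $k$. A broadcast made by agent $j$ at instant $k$ can be used by agent $i$ from instant $k+\tau_{ij}$, where $\tau_{ij}\in\mathbb N\cup\{\infty\}$ and $\tau_{jj}=0$.
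\end{assumption}

Assumption~\ref{ass} is in force throughout. If $D_i(k)$ has full column rank, agent $i$ obtains $w_i(k)$ by measuring its own state at every step. The delays can describe one-hop links or relaying along a graph. We charge an agent only for the numbers that it originates.

\begin{definition}\label{def:scheme}
In a self-triggered scheme of rate $d$, agent $j$ broadcasts $\nu_j(k)\ge0$ real numbers at instant $k$, and the following hold:
\begin{itemize}
\item[1)] Each number is an affine function of $w_j(k)$. Its coefficients and the count $\nu_j(k)$ are arbitrary measurable functions of what agent $j$ knew at instant $k-1$.
\item[2)] Each input is a measurable function of the agent's own disturbances so far and of the broadcasts it has received.
\item[3)] $\E\sum_{k=0}^{N-1}\nu_j(k)\le dN$ for every $j$.
\end{itemize}
\end{definition}

Condition 1) expresses that a self-triggered agent fixes its next transmission in advance. It admits states, parameter values and linear predictions as messages. Some restriction on the encoder is unavoidable, since one real number can otherwise encode a whole vector. Condition 3) bounds an average, so bursts are allowed.

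\subsection{Optimal Control Problem}
Write $\mathbf s_i=(s_i(1),\dots,s_i(N))^T$. As in \cite{chen}, the cost adds tracking terms to synchronization terms:
\begin{align}
J&=\E\Big[\sum_iH_i+\sum_{i<j}\rho_{ij}\|\mathbf s_i-\mathbf s_j\|^2\Big],\label{eq:J}\\
H_i&=\sum_{k=1}^{N}\|e_i(k)\|^2_{Q_i(k)}+\sum_{k=0}^{N-1}\|u_i(k)\|^2_{R_i(k)},\nonumber
\end{align}
with $\rho_{ij}\ge0$ and positive semidefinite $Q_i(k)$, $R_i(k)$.

Under \emph{full exchange}, every agent broadcasts its whole disturbance, which is all the new information in its state. We minimize $J$ over the policies
\begin{equation}\label{eq:full}
u_i(k)=\sum_j\sum_{0\le t\le k-\tau_{ij}}F_{ij}(k,t)w_j(t).
\end{equation}
This is a least-squares problem, so a minimizer exists. Fix one and call its cost $J_\star$. Let $\Joff$ be the cost obtained from it by setting $F_{ij}=0$ for all $i\ne j$. Let $J_d$ be the infimum of $J$ over the schemes of rate $d$.

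\begin{definition}
For $0<\epsilon<1$, the price $\mathcal R(d,\epsilon)$ is the supremum of $J_d/\Joff$ over all networks, horizons and minimizers with $J_\star\le\epsilon\Joff$ and $\Joff>0$. We write $L=\ln(1/\epsilon)$.
\end{definition}

\begin{remark}
Silence achieves the ratio $1$, and full exchange achieves at most $\epsilon$. The baseline $\Joff$ describes the full-exchange design with its links cut. It can exceed the cost of a design optimized for silence.
\end{remark}

\section{Triggering Mechanism}
In this section we decide when an agent speaks and what it sends. Fix a sender $j$, whose index is omitted where possible. It keeps its optimal response $F_{jj}$ to its own disturbance. Let $h_j$ be the expected value of $H_j$ caused by $w_j$ under this response, and let $\sum_tS_tw_j(t)$ be the corresponding part of $\mathbf s_j$. The prediction of this part at instant $k$ is
\[
\hat{\mathbf s}_j(k)=\sum_{t\le k}S_tw_j(t)\in\mathbb R^N.
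\]

Let $z$ stack the input sequences of all other agents. When their disturbances vanish, the terms inside (\ref{eq:J}) other than $H_j$ are squares of linear functions of $(\mathbf s_j,z)$. Their sum can thus be written as
\[
\|\Gamma\mathbf s_j-\Phi z\|^2,
\]
where $\Gamma$ has $N$ columns. Let $\mathcal Z_t$ be the space of those $z$ with $u_i(k)=0$ for $k<t+\tau_{ij}$. These are the possible reactions to a broadcast at instant $t$. The spaces $\mathcal V_t=\Phi\mathcal Z_t$ decrease with $t$. With $\Pi_t$ the projection onto $\mathcal V_t$, define
\begin{align*}
X_t&=\Gamma S_t,& X&=[X_0,\dots,X_{N-1}],\\
V_t&=\Pi_tX_t,& V&=[V_0,\dots,V_{N-1}],\\
\alpha_j&=\|V\|_F^2,& \beta_j&=\|X-V\|_F^2.
\end{align*}
Because the parameter is one-dimensional, $\operatorname{rank}X\le N$. The Eckart--Young theorem gives
\begin{equation}\label{eq:tail}
\sum_{\ell>N}\sigma_\ell(V)^2\le\beta_j.
\end{equation}
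The rank of $V$ itself may be much larger than $N$, since each block is projected differently.

A \emph{schedule} consists of instants $k_1,\dots,k_r$, not necessarily distinct, and orthonormal vectors $y_\ell\in\mathcal V_{k_\ell}$. Choose $z_\ell\in\mathcal Z_{k_\ell}$ with $\Phi z_\ell=y_\ell$. At instant $k_\ell$ the sender broadcasts one weighted sum of its predicted sequence,
\begin{equation}\label{eq:msg}
c_\ell=y_\ell^T\Gamma\hat{\mathbf s}_j(k_\ell).
\end{equation}
Every other agent adds its own part of $c_\ell z_\ell$ to its input sequence. This is causal because $z_\ell\in\mathcal Z_{k_\ell}$.

\begin{lemma}\label{lem:cost}
We have $J_\star=\sum_j(h_j+\beta_j)$ and $\Joff=J_\star+\sum_j\alpha_j$. If every agent uses a schedule, the cost is $J_\star+\sum_j\Delta_j$, where
\begin{equation}\label{eq:Delta}
\Delta_j=\sum_t\|(I-W_t)V_t\|_F^2=\alpha_j-\sum_{\ell=1}^r g_\ell,
\end{equation}
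with $W_t=\sum_{\ell:k_\ell\ge t}y_\ell y_\ell^T$ and $g_\ell=\sum_{t\le k_\ell}\|V_t^Ty_\ell\|^2$.
\end{lemma}
\begin{proof}
The disturbance components are uncorrelated with unit variance, so the cost of a linear policy is the sum of the costs of its impulse responses. If the other agents react to $w_j(t)$ by $Z_tw_j(t)$, sender $j$ contributes
\[
h_j+\sum_t\|X_t-\Phi Z_t\|_F^2.
\]
In (\ref{eq:full}) the columns of $Z_t$ range freely over $\mathcal Z_t$. Optimality therefore forces $\Phi Z_t=V_t$, which gives $J_\star$. Taking $Z_t=0$ and using $\|X_t\|_F^2=\|V_t\|_F^2+\|X_t-V_t\|_F^2$ gives $\Joff$.

Under (\ref{eq:msg}), $\Phi Z_t=W_tX_t$. The range of $W_t$ lies in $\mathcal V_t$, so $W_tX_t=W_tV_t$ and
\[
\|X_t-W_tX_t\|_F^2=\|X_t-V_t\|_F^2+\|(I-W_t)V_t\|_F^2.
\]
Summing over $t$ gives the first form of $\Delta_j$. The second follows from $\sum_t\|W_tV_t\|_F^2=\sum_\ell g_\ell$.
\end{proof}

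The schedule is built backward in time. For $d>1$, set
\begin{equation}\label{eq:lambda}
\bar\alpha=\frac{\alpha_j}{N},\quad \bar\beta=\frac{\beta_j}{(d-1)N},\quad \lambda=\bar\alpha^{1/d}\bar\beta^{1-1/d},
\end{equation}
and write $V_{\ge t}=[V_t,\dots,V_{N-1}]$. Start from $W=0$ and let $t$ run from $N-1$ down to $0$. As long as
\begin{equation}\label{eq:trigger}
\|(I-W)V_{\ge t}\|^2>\lambda,
\end{equation}
select a leading unit left singular vector $y$ of $(I-W)V_{\ge t}$, assign it the instant $t$, and replace $W$ by $W+yy^T$.

\begin{theorem}\label{thm:trigger}
For every real $d>1$, rule (\ref{eq:trigger}) produces a schedule with $r\le dN$ and
\begin{equation}\label{eq:excess}
\Delta_j\le\beta_j+4\alpha_j^{1/d}\beta_j^{1-1/d}.
\end{equation}
\end{theorem}
\begin{proof}
Number the vectors in the order of selection. When $y_\ell$ is selected, $W$ projects onto the span of $y_1,\dots,y_{\ell-1}$. Padding the matching right singular vector with zeros gives a unit vector $\xi_\ell$, supported on the blocks $t\ge k_\ell$, such that
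\begin{equation}\label{eq:pivot}
(I-W)V\xi_\ell=\mu_\ell y_\ell,\qquad \mu_\ell>\sqrt\lambda.
\end{equation}
Hence the $y_\ell$ are orthonormal and the procedure terminates. The vector $V\xi_\ell$ lies in $\mathcal V_{k_\ell}$, and by induction so do $y_1,\dots,y_{\ell-1}$. Thus $y_\ell\in\mathcal V_{k_\ell}$, and we have a schedule.

Next we bound $r$. By (\ref{eq:pivot}), the vectors $V\xi_1,\dots,V\xi_r$ have a triangular coordinate matrix in the basis $y_1,\dots,y_r$. They span a parallelepiped of volume $\prod_\ell\mu_\ell$. The unit vectors $\xi_\ell$ span one of volume at most $1$, and $V$ expands $r$-dimensional volume by at most $\prod_{\ell\le r}\sigma_\ell(V)$. If $r>dN$, then (\ref{eq:tail}) and the inequality of arithmetic and geometric means yield
\begin{equation}\label{eq:volume}
\lambda^r<\prod_{\ell\le r}\sigma_\ell(V)^2\le\bar\alpha^N\Big(\frac{\beta_j}{r-N}\Big)^{r-N}\le\bar\alpha^N\bar\beta^{r-N}.
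\end{equation}
If $\bar\beta\le\bar\alpha$, the right side is at most $\lambda^r$, because $N/r<1/d$. If $\bar\beta>\bar\alpha$, the product in (\ref{eq:volume}) is at most $(\alpha_j/r)^r\le\bar\alpha^r\le\lambda^r$. Both cases are contradictory, so $r\le dN$.

Finally, $I-W_t=(I-W_0)+\sum_{\ell:k_\ell<t}y_\ell y_\ell^T$ is a sum of mutually orthogonal projections. Therefore
\begin{equation}\label{eq:split}
\Delta_j=\|(I-W_0)V\|_F^2+\sum_\ell\sum_{t>k_\ell}\|V_t^Ty_\ell\|^2.
\end{equation}
At the end of stage $t$ we have $\|(I-W_t)V_{\ge t}\|^2\le\lambda$. So the $\ell$-th squared singular value of $(I-W_0)V$ is at most $\min\{\lambda,\sigma_\ell(V)^2\}$. By (\ref{eq:tail}), the first term of (\ref{eq:split}) is at most $N\lambda+\beta_j$. The inner sum is empty if $k_\ell=N-1$. Otherwise it is at most $\lambda$, since $W_{k_\ell+1}y_\ell=0$. Hence $\Delta_j\le\beta_j+(d+1)N\lambda$. With $p=1/d$,
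\[
(d+1)N\lambda=\frac{1+p}{p^p(1-p)^{1-p}}\,\alpha_j^p\beta_j^{1-p}.
\]
The numerator is at most $2$ and the denominator is at least $1/2$, which proves (\ref{eq:excess}).
\end{proof}

Algorithm~\ref{alg} collects the steps. Its offline part uses the model of the whole network. Online, no optimization is solved, and an agent's messages depend on its own disturbances only.

\begin{algorithm}
\caption{Parameter interaction at rate $d$, for agent $j$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Offline.} Compute the minimizer (\ref{eq:full}), the threshold (\ref{eq:lambda}), and the triples $(k_\ell,y_\ell,z_\ell)$ from rule (\ref{eq:trigger}).
\For{$k=0,\dots,N-1$}
\State Update the predicted sequence $\hat{\mathbf s}_j(k)$.
\State Broadcast $c_\ell$ for every $\ell$ with $k_\ell=k$.
\State Multiply each number received by the local part of its stored vector $z_\ell$, and add the result to an input buffer.
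\State Apply $\sum_{t\le k}F_{jj}(k,t)w_j(t)$ plus entry $k$ of the buffer.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Rule (\ref{eq:trigger}) is the online principal component rule of Karnin and Liberty \cite{karnin}, run in reverse time. Volume estimates like (\ref{eq:volume}) are due to DeVore, Petrova and Wojtaszczyk \cite{devore}, who obtain from them a square-root bound for greedy reduced bases; see also \cite{bhaskara}. The pair (\ref{eq:msg}), $z_\ell$ is a causal factorization in the sense of \cite{aspeel1}. These tools become applicable through Lemma~\ref{lem:cost} and (\ref{eq:tail}): under scalar coupling, the optimal cost itself bounds the singular values beyond the $N$-th.
\end{remark}

\section{Achievability and Converse Analysis}
We first bound the cost of the whole network, including at the rate $d=1$. We then show that the bounds are nearly attained.

\begin{theorem}\label{thm:upper}
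For every network (\ref{eq:e})--(\ref{eq:J}) and every real $d>1$,
\begin{equation}\label{eq:upper}
J_d\le2J_\star+4\Joff^{1/d}J_\star^{1-1/d}\le6\Joff^{1/d}J_\star^{1-1/d}.
\end{equation}
If $J_\star\le\epsilon\Joff$ and $L\ge3$, then
\begin{equation}\label{eq:upper1}
J_1\le\frac{3+\ln L}{L}\,\Joff.
\end{equation}
\end{theorem}
\begin{proof}
Sum (\ref{eq:excess}) over $j$ and apply H\"older's inequality. Lemma~\ref{lem:cost} gives $\sum_j\beta_j\le J_\star\le\Joff$ and $\sum_j\alpha_j\le\Joff$, so Algorithm~\ref{alg} satisfies (\ref{eq:upper}).

For (\ref{eq:upper1}), put $\vartheta=\ln(6L)/L\in(0,1)$ and build the schedules for $d=1/(1-\vartheta)$. Their cost is at most $6\epsilon^\vartheta\Joff=\Joff/L$. If a schedule has $r>N$ entries, delete the $r-N\le\vartheta r$ entries with the smallest $g_\ell$. The rest is again a schedule, with unchanged values $g_\ell$. By (\ref{eq:Delta}), $\sum_\ell g_\ell\le\alpha_j$, so the deletion raises $\Delta_j$ by at most $\vartheta\alpha_j$. The resulting scheme has rate $1$ and cost at most $(1/L+\vartheta)\Joff$. Since $1+\ln6<3$, (\ref{eq:upper1}) follows.
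\end{proof}

Only second moments were used, so Theorem~\ref{thm:upper} also covers bounded white disturbances. The converse relies on the following special case of a theorem of Horn \cite{horn}; see \cite{jiang} for the real form.

\begin{lemma}\label{lem:horn}
For any positive numbers $\sigma_1,\dots,\sigma_a$, there is a real lower triangular $a\times a$ matrix with these singular values whose diagonal entries all equal $(\sigma_1\cdots\sigma_a)^{1/a}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $0<\epsilon\le1/8$, and let $p\in(0,1/d)$ be rational. There is a network of two agents with no delay, time-invariant stabilizable error dynamics and time-varying positive definite weights, for which $\Joff>0$, $J_\star\le\epsilon\Joff$ and
\begin{equation}\label{eq:lower}
J_d\ge\frac{(1-dp)\epsilon^{1-p}-4\epsilon}{48}\,\Joff.
\end{equation}
\end{theorem}
\begin{proof}
\emph{i) The network.} Write $p=b/a$ with positive integers $a,b$, and choose an integer $q\ge2d/(1-dp)$. Put
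\[
n=bq,\quad N=a+n,\quad \delta=\epsilon p/2,\quad \gamma=\delta^{1-p}.
\]
Apply Lemma~\ref{lem:horn} with $b$ singular values $1$ and $a-b$ singular values $\sqrt\delta$ to obtain $\Lambda_0$. Then $\Lambda=\Lambda_0\otimes I_q$ is block lower triangular with diagonal blocks $\sqrt\gamma I_q$. Let the $n$ columns of $U$ be orthonormal left singular vectors of $\Lambda$ for the value $1$, and let $P=I-UU^T$. Thus
\begin{equation}\label{eq:norms}
\|U^T\Lambda\|_F^2=n,\qquad\|P\Lambda\|_F^2=(a-b)q\delta<\epsilon n/2.
\end{equation}
Let $C$ be the $N\times aq$ matrix formed by $a$ zero rows followed by $U^T$.

Agent 1 has a disturbance $w_1(k)\in\mathbb R^q$ and a scalar input, which is the increment of $s_1$. Its state consists of a copy of $s_1$ and a shift register holding the last $N+1$ disturbances. Agent 2 has no disturbance. Its input consists of the increment of $s_2$ and a vector $v(k)\in\mathbb R^q$. Its state consists of a copy of $s_2$ and a shift register holding the last $N$ values of $v$. Both error systems are time-invariant and stabilizable.

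Let $\mathbf w$ and $\mathbf v$ stack $w_1(k)$ and $v(k)$ for $k\in\mathbb N_{[0,a-1]}$, and put $\mathbf x=C\Lambda\mathbf w$. Take $\rho_{12}=1$ and
\[
H_1=\|\mathbf s_1-\mathbf x\|^2,\qquad H_2=\|\mathbf s_2-C\mathbf v\|^2+\|P\mathbf v\|^2.
\]
These costs have the required form. Indeed, the first $a$ rows of $C$ vanish, so entry $k$ of each difference is a linear function of the agent's state at instant $k$. The last term is charged at instant $N$. For every trajectory, the Cauchy--Schwarz inequality gives
\begin{align}
&H_1+H_2+\|\mathbf s_1-\mathbf s_2\|^2\ge\tfrac13\|C\mathbf v-\mathbf x\|^2+\|P\mathbf v\|^2\nonumber\\
&\qquad\ge\tfrac13\|\mathbf v-UU^T\Lambda\mathbf w\|^2\nonumber\\
&\qquad\ge\tfrac16\|\mathbf v-\Lambda\mathbf w\|^2-\tfrac13\|P\Lambda\mathbf w\|^2.\label{eq:series}
\end{align}

\emph{ii) The two benchmarks.} Under full exchange, the choice $\mathbf v=\Lambda\mathbf w$, $\mathbf s_1=\mathbf s_2=\mathbf x$ is causal and costs $\|P\Lambda\|_F^2<\epsilon n/2$. Now add $\kappa I$ to all weights $Q_i(k)$ and $R_i(k)$, with $\kappa>0$ so small that this policy still costs less than $\epsilon n/2$. Inequality (\ref{eq:series}) remains valid, and $J_\star\le\epsilon n/2\le n/16$.

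When the link is cut, agent 2 stays at zero and agent 1 is unaffected. Thus $\Joff=\E H_1+\E\|\mathbf s_1\|^2$, where
\[
\E\|\mathbf s_1-\mathbf x\|^2\le\E H_1\le J_\star,\qquad\E\|\mathbf x\|^2=n.
\]
Using $\|\mathbf s_1-\mathbf x\|^2+\|\mathbf s_1\|^2\ge\|\mathbf x\|^2/2$ and the triangle inequality, we obtain
\begin{equation}\label{eq:off}
n/2\le\Joff\le J_\star+(\sqrt n+\sqrt{J_\star})^2\le2n.
\end{equation}
In particular, $J_\star\le\epsilon\Joff$.

\emph{iii) Schemes of rate $d$.} Fix $k<a$. Condition on all disturbances before $k$ and on the numbers sent by agent 1 at $k$. These data determine $v(k)$. By Definition~\ref{def:scheme}, they reveal at most $\nu_1(k)$ linear functionals of the standard Gaussian vector $w_1(k)$, chosen independently of it. Its conditional covariance is therefore a projection of rank at least $q-\nu_1(k)$. Block $k$ of $\Lambda\mathbf w$ is $\sqrt\gamma\,w_1(k)$ plus a function of the past. Hence
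\begin{equation}\label{eq:innov}
\E\|v(k)-(\Lambda\mathbf w)(k)\|^2\ge\gamma\big(q-\E\nu_1(k)\big).
\end{equation}
The choice of $q$ gives
\[
aq-dN=aq(1-dp)-da\ge\frac{n(1-dp)}{2p},
\]
and $\gamma/p=(\epsilon/2)^{1-p}p^{-p}\ge\epsilon^{1-p}/2$. Summing (\ref{eq:innov}) over $k<a$ yields
\[
\E\|\mathbf v-\Lambda\mathbf w\|^2\ge\gamma(aq-dN)\ge\tfrac n4(1-dp)\epsilon^{1-p}.
\]
By (\ref{eq:norms}) and (\ref{eq:series}), $J\ge\frac n{24}[(1-dp)\epsilon^{1-p}-4\epsilon]$. If the bracket is positive, (\ref{eq:off}) gives (\ref{eq:lower}). Otherwise (\ref{eq:lower}) is trivial.
\end{proof}

\begin{corollary}\label{cor}
For $d\ge1$ and $L\ge5d$,
\begin{equation}\label{eq:main}
\frac{d}{261L}\,\epsilon^{1-1/d}\le\mathcal R(d,\epsilon)\le6\,\epsilon^{1-1/d}.
\end{equation}
For $L\ge5$,
\begin{equation}\label{eq:main1}
\frac1{261L}\le\mathcal R(1,\epsilon)\le\frac{3+\ln L}{L}.
\end{equation}
\end{corollary}
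\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and $\mathcal R\le1$. For the lower bounds, let the rational $p$ in (\ref{eq:lower}) tend to $1/d-1/L$. With $x=L/d$, this gives
\[
\mathcal R(d,\epsilon)\ge\frac\epsilon{48}\Big(\frac{e^{x-1}}x-4\Big).
\]
For $x\ge5$ we have $e^{x-1}/x\ge8$, so the right side is at least $\epsilon e^x/(96ex)$. Finally, $\epsilon e^x=\epsilon^{1-1/d}$ and $96e<261$.
\end{proof}

\begin{remark}
For fixed $d\ge1$, (\ref{eq:main}) shows that $\ln\mathcal R(d,\epsilon)/\ln\epsilon\to1-1/d$ as $\epsilon\to0$. It also determines the rate needed to match full exchange up to a constant. For $L>1$, (\ref{eq:upper}) gives $\mathcal R(L,\epsilon)\le(2+4e)\epsilon<13\epsilon$. Conversely, if $d\ge1$ and $\mathcal R(d,\epsilon)\le A\epsilon$, then $x=L/d$ satisfies $x<5$ or $e^x/x\le261A$. So a rate of order $L$ is both sufficient and necessary.
\end{remark}

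\section{Illustrative Example}
The network of Theorem~\ref{thm:lower} has time-varying weights. The following example has time-invariant dynamics and weights, and shows the mechanism in a simple form. A leader receives warnings with $m\ge2$ different lead times, and a follower has $m$ actuators with different delays.

Let $0<\eta\le1/2$ and $\rho_{12}=1$, with no communication delay. Each agent sets the increment of its own parameter freely. The leader's disturbance has components $\omega_1,\dots,\omega_m$. The follower has no disturbance and has further inputs $v_1,\dots,v_m$. With all signals zero at negative instants, put
\begin{align*}
x(k)&=\sum_{l=1}^m\eta^{(m-l)/2}\omega_l(k-l),\\
H_1&=\sum_{k=1}^N|s_1(k)-x(k)|^2,\\
H_2&=\sum_{k=1}^N\sum_{i=1}^m\eta^{i-1}|v_i(k-i)-s_2(k)|^2.
\end{align*}
Shift registers realize this in the form (\ref{eq:e})--(\ref{eq:J}). Fix $1\le d<m$ and $N\ge2m^2/(m-d)$.

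Under full exchange, take $s_1=s_2=x$, and let $v_i(k-i)$ be the sum of the terms of $x(k)$ with $l\ge i$. This gives
\[
J_\star\le N\sum_{l<i}\eta^{m-1+i-l}\le\binom m2\eta^mN\le N.
\]
Since $N/2\le\E\|\mathbf x\|^2\le2N$, the argument for (\ref{eq:off}) gives $N/4\le\Joff\le7N$. Thus $J_\star\le\epsilon\Joff$ with $\epsilon=2m^2\eta^m$.

Now consider any scheme of rate $d$. By the Cauchy--Schwarz inequality and $\sum_i\eta^{i-1}\le2$,
\[
6J\ge\sum_{t=0}^{N-m}\sum_{i=1}^m\eta^{i-1}\E|v_i(t)-x(t+i)|^2.
\]
The variable $\eta^{(i-1)/2}x(t+i)$ is the sum of $\eta^{(m-1)/2}\omega_i(t)$, past disturbances and independent future disturbances. As in (\ref{eq:innov}), the inner sum is at least $\eta^{m-1}(m-\E\nu_1(t))$. Therefore
\begin{equation}\label{eq:lti}
J_d\ge\frac{m-d}{12}\,\eta^{m-1}N\ge\frac{m-d}{84}\Big(\frac{\epsilon}{2m^2}\Big)^{1-1/m}\Joff.
\end{equation}

For $m=2$ and $d=1$, this gives $J_1\ge J_\star/(12\eta)$, whereas two numbers per step transmit the whole disturbance. For instance, $\eta=10^{-4}$ and $N=100$ give $J_\star\le10^{-6}$ and $J_1\ge8\cdot10^{-4}$. In general, take $m=\lfloor d\rfloor+1$ and let $\eta\to0$. Then (\ref{eq:upper}) and (\ref{eq:lti}) place the best exponent for time-invariant data between $1-1/d$ and $1-1/(\lfloor d\rfloor+1)$.

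\section{Conclusions}
This paper has quantified synchronization parameter interaction for unconstrained linear-quadratic agents over a finite horizon. Scalar coupling does give a guarantee that is independent of the state dimensions. For time-varying data and the schemes of Definition~\ref{def:scheme}, an average of $d$ numbers per step has the exact worst-case exponent $1-1/d$, and one number per step guarantees only a logarithmic benefit. Two gaps remain. The bounds (\ref{eq:main}) and (\ref{eq:main1}) differ by factors of order $L/d$ and $\ln L$, and we have not determined whether one number per step guarantees a polynomial benefit for time-invariant data. The nonlinear dynamics and hard constraints of \cite{chen} are not covered.

\end{document}
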